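# The Price of Unknown Quantiles: Minimax Calibration of Max-Quantile OOD Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Out-of-distribution (OOD) detectors can combine $k$ test statistics by taking the largest of their quantile transforms. Bomatter, Geary and Gouk showed that the null distribution function of this score can be estimated from $n$ calibration samples with uniform error of order $k\sqrt{\log(k/\delta)/n}$ at confidence $1-\delta$. We determine the optimal bound, including its leading constant. A rank estimator that does not split the calibration set has error at most $(k-1)\sqrt{\log(c/\delta)/(2n)}$, with $c=10^4$, for every $n$, every $k\ge2$ and arbitrary dependence between the statistics. No estimator improves on this bound except through the value of $c$. The result is a Dvoretzky–Kiefer–Wolfowitz inequality with optimal exponent for the diagonal of the empirical copula.

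## 1 Introduction

An OOD score is only interpretable once its behaviour on in-distribution (ID) data is known. When the score combines several statistics, their marginal distributions and their dependence must both be learned from one calibration set. It is therefore important to know how much data each additional statistic costs.

The Signal in the Noise (SITN) detector [1] uses a max-quantile combination. For statistics $S_1,\dots,S_k$ with ID cumulative distribution functions (CDFs) $F_i$, the ideal score is $M=\max_iF_i(S_i)$. SITN fits the $F_i$ on one part $C_1$ of the calibration set, which gives a score $\hat M$. It then computes the empirical CDF $\hat F_{\hat M}$ of this score on the other part $C_2$. Theorem H.1 of [1] states that, with probability at least $1-\delta$,

$$
\|F_M-\hat F_{\hat M}\|_\infty\le 2k\sqrt{\frac{\log(2k/\delta)}{2|C_1|}}+\sqrt{\frac{\log(2/\delta)}{2|C_2|}}. \tag{1}
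$$

The proof applies the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [2, 3] to each of the $k+1$ estimated CDFs separately.

We show that these errors partly cancel when all CDFs are fitted on the same data, so that only $k-1$ of them remain. We also show that no estimator avoids this remaining cost. Our contributions are the following.

- We replace (1) by $(k-1)\sqrt{\log(10^4/\delta)/(2n)}$, without any assumption on the dependence (Theorem 4.1).
- We prove matching lower bounds for all estimators. They determine the limiting minimax failure probability up to an absolute factor, and the sample complexity up to a factor $1+o(1)$ (Theorem 4.2 and Corollary 4.3).
- We show that the same leading constant governs estimation of the entire copula (Proposition 4.4).

## 2 Related Work

**Combining Statistics.** The max-quantile score is a minimum-$p$ statistic in the sense of Westfall and Young [4]. Timans et al. [5] use its rank version for conformal prediction, and Magesh et al. [6] treat OOD detection as multiple testing. Cattaneo et al. [7] show that, under arbitrary dependence, the anti-concentration of a maximum can deteriorate linearly in $k$. That result concerns the slope of the CDF of the maximum and does not address its estimation.

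**Empirical Copulas.** The function $F_M$ is the diagonal of the copula of the statistics. Our estimator is the diagonal of the empirical copula [8] in its standard multilinear form [9]. Segers [10] obtains the limit of the empirical copula process under differentiability conditions. Genest and Segers [11] give conditions under which using ranks reduces its asymptotic covariance. Bücher and Pakzad [12] prove finite-sample linearisations for margins of fixed dimension, assuming second-order smoothness.

Without smoothness, the usual tool is a union bound over marginal DKW inequalities, as in [1, 13]. For the unsplit estimator, this argument gives $(k+1)\sqrt{\log(2(k+1)/\delta)/(2n)}$. We know of no earlier bound with the optimal exponent, and of no matching lower bound.

**False Positive Control.** The false positive rate of the fitted detector depends on the law of $\hat M$, not on $F_M$. With held-out data it admits bounds that are independent of $k$ [14, 15]. Guarantees without held-out data go back to the statistically equivalent blocks of Tukey [16] and Fraser [17]; see Calafiore [18] for recent simultaneous bands. Section 4.4 applies the classical method to the unsplit detector, and we claim no novelty for that method.

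**Tail Bounds.** We handle averages of dependent errors through expected excesses, the device behind the factor $e$ for geometric means of $p$-values [19]. The blocking argument in Lemma A.6 follows Talagrand [20], whose results give bounds of that form with unspecified constants. The comparison of a martingale with a binomial sum is due to Hoeffding [21] and Bentkus [22].

## 3 Methods

### 3.1 Setting

Let $k\ge2$, and let $\mathcal P_k$ be the set of laws on $\mathbb R^k$ with continuous marginal CDFs. The vector of statistics $S$ has ID law $P\in\mathcal P_k$. The calibration set consists of $n$ independent copies $S^1,\dots,S^n$, and $\mathbb P$ and $\mathbb E$ refer to its randomness. The variables $U_i=F_i(S_i)$ are uniform on $[0,1]$, and $M=\max_iU_i$. The copula is

$$
\Gamma(u)=P(U_1\le u_1,\dots,U_k\le u_k),
$$

so that $F_M(t)=\Gamma(t,\dots,t)$. We write $\bar\Phi$ for the standard normal upper tail.

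### 3.2 Calibration Without Splitting

Let $R_i^\ell$ be the rank of $S_i^\ell$ among $S_i^1,\dots,S_i^n$, and put $w(r,t)=\min\{1,(nt-r+1)_+\}$. Define

$$
\tilde\Gamma(u)=\frac1n\sum_{\ell=1}^n\prod_{i=1}^kw(R_i^\ell,u_i),\qquad \tilde F(t)=\tilde\Gamma(t,\dots,t).
$$

At multiples of $1/n$, $\tilde F$ is the estimator of [1] with the whole calibration set used in both stages. Between these points it interpolates, and the two differ by at most $k/n$. The interpolation gives the exact identity

$$
\frac1n\sum_{\ell=1}^n w(R_i^\ell,t)=t,\qquad t\in[0,1]. \tag{2}
$$

The ranks are computed in $\mathcal O(kn\log n)$ operations.

## 4 Results

### 4.1 Calibration Error: Upper Bound

**Theorem 4.1.** *For all $n\ge1$, $k\ge2$, $P\in\mathcal P_k$ and $\lambda>0$,*

$$
\mathbb P\left(\|\tilde F-F_M\|_\infty>\frac{(k-1)\lambda}{\sqrt n}\right)\le10^4\,e^{-2\lambda^2}.
$$

*The inequality also holds with $k+1$ in place of $k-1$ and $2e$ in place of $10^4$.*

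We prove this in Appendix A. The first form has the optimal exponent. The second is elementary, and is preferable for large $k$ at moderate confidence.

For the two statistics of SITN, the theorem gives

$$
\|\tilde F-F_M\|_\infty\le\sqrt{\frac{\log(10^4/\delta)}{2n}}
$$

with probability at least $1-\delta$. Apart from the constant inside the logarithm, this is the DKW bound that would apply if $M$ were observed directly. For $n=5000$ and $\delta=0.05$ it equals $0.035$, against $0.146$ for (1) with an even split. As $\delta\to0$, the ratio of the sample sizes required by the two bounds tends to $50$.

### 4.2 Calibration Error: Lower Bounds

Define the minimax failure probability

$$
\mathcal R_{n,k}(\lambda)=\inf_G\sup_{P\in\mathcal P_k}\mathbb P\left(\|G-F_M\|_\infty>\frac{(k-1)\lambda}{\sqrt n}\right),
$$

where $G$ ranges over all estimators based on the calibration set.

**Theorem 4.2.** *Let $k\ge2$ and $\lambda>0$, and let $\mathbb B$ be a standard Brownian bridge.*

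*(a)* $\displaystyle\liminf_{n\to\infty}\mathcal R_{n,k}(\lambda)\ge\mathbb P(\|\mathbb B\|_\infty>\lambda)\ge e^{-2\lambda^2}$.

*(b) For every $n>(4k-2)^2\lambda^2$,*

$$
\mathcal R_{n,k}(\lambda)\ge\frac12\,\bar\Phi\left(\sqrt{(n+1)\log\frac1{1-4\lambda^2/n}}\right).
$$

Thus, for all $k$ and $\lambda$, every limit point of $\mathcal R_{n,k}(\lambda)$ lies between $e^{-2\lambda^2}$ and $10^4e^{-2\lambda^2}$. Part (b) also allows $k$ to grow with $n$.

**Corollary 4.3.** *Let $n^*$ be the least sample size at which some estimator of $F_M$ has uniform error at most $\eta$ with probability at least $1-\delta$, for every $P\in\mathcal P_k$. As $\eta,\delta\to0$, uniformly in $k\ge2$,*

$$
n^*=(1+o(1))\,\frac{(k-1)^2\log(1/\delta)}{2\eta^2}.
$$

Both results are proved in Appendix B.

### 4.3 Weighted Scores and Subsets of Statistics

Giving the statistics different thresholds, or discarding some of them, amounts to evaluating $\Gamma$ away from its diagonal. All such choices can be calibrated simultaneously with the same leading constant.

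**Proposition 4.4.** *There is an absolute constant $c_0$ such that, with probability at least $1-\delta$,*

$$
\|\tilde\Gamma-\Gamma\|_\infty\le(k-1)\sqrt{\frac{\log(1/\delta)}{2n}}+\frac{k+c_0\sqrt k}{\sqrt n}.
$$

*Consequently, Corollary 4.3 also holds for the estimation of $\Gamma$.*

### 4.4 Type I Error Control

Reusing the calibration set does not compromise the false positive rate. Let $\hat M(s)=\max_i\hat F_i(s_i)$, with the empirical CDFs $\hat F_i$ now fitted on all $n$ points. Given $\alpha\in(0,1)$, flag $s$ as OOD if fewer than $\alpha n$ calibration points satisfy $\hat M(S^\ell)\ge\hat M(s)$. Equivalently, flag it if $\tilde F(\hat M(s)-1/n)>1-\alpha$.

**Proposition 4.5.** *For every $k$, with probability at least $1-\delta$ over the calibration set, this detector has Type I error at most $\alpha+\sqrt{\log(1/\delta)/(2n)}$.*

The two propositions are proved in Appendix C.

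## 5 Discussion and Conclusions

At high confidence, learning the null law of a max-quantile score takes, in the worst case, $(k-1)^2$ times as much data as learning the law of an observed scalar score. The unsplit rank estimator attains this limit. Controlling the false positive rate of the fitted detector carries no such cost, so the two tasks should be budgeted separately.

Two limitations remain. First, we have not determined the best prefactor in Theorem 4.1. Letting $\lambda\to\infty$ in Theorem 4.2(a) shows that it is at least $2$, and we expect it to be far below $10^4$. Second, the lower bounds use strongly dependent statistics, and particular copulas may be much easier to calibrate.

## A Proof of Theorem 4.1

Let $P_n$ be the empirical measure and $\nu=\sqrt n(P_n-P)$. For a real function $Y$ of $S$, put $K(Y)=\sup_t|\nu(Y\le t)|$. We rely on two published results.

**Theorem A.1 (DKW inequality with Massart's constant [2, 3]).** *For every $Y$ and $y\ge0$, $\mathbb P(K(Y)>y)\le2e^{-2y^2}$.*

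**Theorem A.2 (Binomial tails).** *Let $0<q<1$, $Z\sim\mathrm{Bin}(n,q)$ and $H(a,q)=a\log\frac aq+(1-a)\log\frac{1-a}{1-q}$.*

*(i) (Zubkov and Serov [23], after Alfers and Dinges.) For integers $j$ with $nq\le j<n$,*

$$
\mathbb P(Z>j)\le\bar\Phi\big(\sqrt{2nH(j/n,q)}\big)\le\mathbb P(Z\ge j).
$$

*(ii) (Hoeffding [21, Theorem 1].) For $q<a<1$ we have $H(a,q)\ge\gamma(q)(a-q)^2$. Here $\gamma(q)=\frac1{1-2q}\log\frac{1-q}q$ if $q<\frac12$, and $\gamma(q)=\frac1{2q(1-q)}$ otherwise.*

Put $\kappa_q=\sqrt{1+(1-2q)^2/3}$. Expanding in powers of $1-2q$ shows that $\gamma(q)\ge2\kappa_q^2$ in both cases. For $y\ge0$, take $j=\lfloor nq+\sqrt n\,y+1\rfloor$. Then (i) and (ii) give

$$
\mathbb P\left(\frac{Z-nq}{\sqrt n}>y+\frac1{\sqrt n}\right)\le\bar\Phi(2\kappa_qy), \tag{3}
$$

the left side being zero if $j\ge n$. Since $\kappa_q=\kappa_{1-q}$, the same bound holds for $nq-Z$.

The first lemma avoids a union bound over the statistics.

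**Lemma A.3.** *If $\bar K$ is an average of finitely many variables of the form $K(Y)$, then $\mathbb P(\bar K>\lambda)\le2e\cdot e^{-2\lambda^2}$.*

*Proof.* By convexity and Theorem A.1, for $y\ge0$,

$$
\mathbb E(\bar K^2-y)_+\le\int_y^\infty2e^{-2v}\,dv=e^{-2y}.
$$

If $\lambda^2\ge\frac12$, apply Markov's inequality with $y=\lambda^2-\frac12$. Otherwise the claimed bound exceeds $1$. ∎

Next we remove the ranks. For $I\subseteq[k]=\{1,\dots,k\}$ and $u\in[0,1]^k$, let

$$
f_{I,u}=\sum_{i\in I}\mathbf 1\{U_i\le u_i\}-\prod_{i=1}^k\mathbf 1\{U_i\le u_i\}.
$$

Up to sign and centring, these are the classical influence functions of the empirical copula [10], with each partial derivative replaced by $0$ or $1$. They bound the error with no remainder term and no smoothness assumption.

**Lemma A.4.** *Almost surely, for all $u$,*

$$
\sqrt n\,|\tilde\Gamma(u)-\Gamma(u)|\le\max_{I\subseteq[k]}|\nu(f_{I,u})|.
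$$

*Proof.* Almost surely, the values $U_i^\ell=F_i(S_i^\ell)$ have no ties within a coordinate and have ranks $R_i^\ell$. Put

$$
a_i^\ell=\mathbf 1\{U_i^\ell\le u_i\},\qquad N_i=\sum_\ell a_i^\ell,\qquad w_i^\ell=w(R_i^\ell,u_i),\qquad I=\{i:N_i\le nu_i\}.
$$

We have $a_i^\ell=w(R_i^\ell,N_i/n)$, and $w$ is nondecreasing in its second argument. Hence $w_i^\ell\ge a_i^\ell$ for all $\ell$ when $i\in I$, and $w_i^\ell\le a_i^\ell$ for all $\ell$ when $i\notin I$. All these numbers lie in $[0,1]$, so changing one factor at a time gives

$$
\sum_{i\notin I}(w_i^\ell-a_i^\ell)\le\prod_iw_i^\ell-\prod_ia_i^\ell\le\sum_{i\in I}(w_i^\ell-a_i^\ell).
$$

By (2), the average of $w_i^\ell-a_i^\ell$ over $\ell$ is $-\nu(U_i\le u_i)/\sqrt n$. Average the display over $\ell$, multiply by $\sqrt n$, and add $\nu(U_1\le u_1,\dots,U_k\le u_k)$. This yields

$$
-\nu(f_{[k]\setminus I,u})\le\sqrt n\,\big(\tilde\Gamma(u)-\Gamma(u)\big)\le-\nu(f_{I,u}).\qquad∎
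$$

Write $f_{I,t}$ when $u=(t,\dots,t)$, and define

$$
T=\frac1{k-1}\sup_{t\in[0,1]}\max_I|\nu(f_{I,t})|,\qquad V_j=\max_{i\ne j}U_i,\qquad\Delta_j=\sup_{t\in[0,1]}|\nu(V_j\le t<U_j)|.
$$

The next lemma contains the cancellation. It writes each of the $2^k$ functions $f_{I,t}$ using at most $k-1$ indicators, all drawn from one list of length linear in $k$.

**Lemma A.5.** *There are real functions $Y_1,\dots,Y_{4(k-1)}$ of $S$ such that, for every $x\ge0$,*

$$
(k-1)(T-x)_+\le\sum_{a=1}^{4(k-1)}(K(Y_a)-x)_++\sum_{j=1}^k(\Delta_j-x)_+.
$$

*Proof.* Let $M_{<j}=\max_{i<j}U_i$ and $M_{>j}=\max_{i>j}U_i$, and write $\wedge$ and $\vee$ for minimum and maximum. The list consists of

- $U_1,\dots,U_k$ and $M$;
- $U_i\wedge M_{<i}$ for $2\le i\le k$;
- $U_i\wedge M_{>i}$ and $M_{<i}\wedge M_{>i}$ for $2\le i\le k-1$.

It has $(k+1)+(k-1)+2(k-2)=4(k-1)$ entries.

Fix $t$ and write $\langle Y\rangle=\mathbf 1\{Y\le t\}$. Repeated use of the identity $\langle Y\rangle+\langle Y'\rangle=\langle Y\vee Y'\rangle+\langle Y\wedge Y'\rangle$ gives

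$$
\sum_{i<j}\langle U_i\rangle=\langle M_{<j}\rangle+\sum_{i=2}^{j-1}\langle U_i\wedge M_{<i}\rangle\qquad(2\le j\le k+1), \tag{4}
$$

$$
\sum_{i>j}\langle U_i\rangle=\langle M_{>j}\rangle+\sum_{i=j+1}^{k-1}\langle U_i\wedge M_{>i}\rangle\qquad(1\le j\le k-1). \tag{5}
$$

There are three cases.

1. If $|I|\le k-2$, then $f_{I,t}$ is by definition a signed sum of at most $k-1$ terms $\langle Y_a\rangle$.
2. If $I=[k]$, then (4) with $j=k+1$ writes $f_{I,t}$ as a sum of $k-1$ such terms.
3. If $I=[k]\setminus\{j\}$, then $\sum_{i\ne j}\langle U_i\rangle$ equals $\langle V_j\rangle$ plus $k-2$ such terms. For $j=k$ this is (4), and for $j=1$ it is (5). For other $j$, add (4) and (5) and use $\langle M_{<j}\rangle+\langle M_{>j}\rangle=\langle V_j\rangle+\langle M_{<j}\wedge M_{>j}\rangle$. The remaining part of $f_{I,t}$ is $\langle V_j\rangle-\langle M\rangle=\mathbf 1\{V_j\le t<U_j\}$.

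No entry of the list is used twice in any case. Hence $|\nu(f_{I,t})|$ is bounded by a sum of at most $k-1$ different members of the collection $(K(Y_a))_a,(\Delta_j)_j$. Bound each of these members $v$ by $x+(v-x)_+$, and take the supremum over $t$ and $I$. ∎

The events $\{V_j\le t<U_j\}$ are not nested in $t$, so Theorem A.1 does not apply to $\Delta_j$. However, their probability is at most $\min(t,1-t)$, so their variance can approach $\frac14$ only near $t=\frac12$. This is enough for a constant prefactor.

**Lemma A.6.** *For every $j$ and $2\le x\le\sqrt n/2$, we have $\mathbb E(\Delta_j-x)_+\le300\,e^{-2x^2}/x$.*

*Proof.* In this proof, write $U=U_j$, $V=V_j$ and $W_t=\{V\le t<U\}$. The CDF $F_V$ is continuous and satisfies $F_V(t)\le t$. Set

$$
m=\lceil8x^2\rceil+1,\qquad h=\frac1m,\qquad z=x-\frac9{8x}>0.
$$

*Step 1: Blocks.* The function $s(t)=(t+F_V(t))/2$ is continuous and increases strictly from $0$ to $1$. It satisfies $F_V(t)\le s(t)\le t$. Let $t_r=s^{-1}(r/(2m))$ for $0\le r\le 2m$.

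Fix $r\in\{1,\dots,2m\}$. For $t\in[t_{r-1},t_r]$ we have $E^-\subseteq W_t\subseteq E^+$, where

$$
E^-=\{V\le t_{r-1},\,U>t_r\},\qquad E^+=\{V\le t_r,\,U>t_{r-1}\}.
$$

By the choice of the grid,

$$
P(E^+\setminus E^-)\le P(t_{r-1}<V\le t_r)+P(t_{r-1}<U\le t_r)=h, \tag{6}
$$

$$
P(E^+)\le\min\{F_V(t_r),1-t_{r-1}\}\le\frac12\Big(1-\frac{i_r}m\Big), \tag{7}
$$

where $i_r=m-\min\{r,2m+1-r\}$. As $r$ varies, $i_r$ takes each of the values $0,\dots,m-1$ twice.

Fix also a sign $\sigma\in\{-1,1\}$, and let

$$
Q=\sup_{t\in[t_{r-1},t_r]}\sigma\nu(W_t).
$$

Then $\Delta_j$ is the largest of the $4m$ variables $Q$ obtained in this way. We may assume $P(E^+)>0$, since otherwise $Q=0$ almost surely.

*Step 2: The mean of $Q$.* On the block, $\mathbf 1_{W_t}=\mathbf 1_{W_{t_{r-1}}}+\mathbf 1_{D_t}-\mathbf 1_{D'_t}$, where

$$
D_t=\{V<U,\ t_{r-1}<V\le t\},\qquad D'_t=\{V<U,\ t_{r-1}<U\le t\}.
$$

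Both families increase from the empty set. Their final probabilities $\beta,\beta'$ satisfy $\beta+\beta'\le h$ by (6).

The process $L_t=\sigma\nu(D_t)/(1-P(D_t))$ is a bounded right-continuous martingale, because $\mathbf 1_{D_t^c}/P(D_t^c)$ is one for each observation. It starts at $0$ and has terminal variance $\beta/(1-\beta)$. Its supremum $L^*$ is nonnegative, so $\sup_t\sigma\nu(D_t)\le L^*$.

Integrating Doob's inequality $y\,\mathbb P(L^*\ge y)\le\mathbb E[L_{t_r};L^*\ge y]$ over $y>0$ gives $\mathbb E(L^*)^2\le2\,\mathbb E[L^*L_{t_r}]$. We thus recover the bound of Dubins and Schwarz [24]:

$$
(\mathbb EL^*)^2\le\mathbb E(L^*-L_{t_r})^2\le\mathbb EL_{t_r}^2=\frac\beta{1-\beta}.
$$

The same argument applies to $D'_t$ with the opposite sign. Since $\nu(W_{t_{r-1}})$ has mean zero,

$$
\mathbb EQ\le\frac{\sqrt\beta+\sqrt{\beta'}}{\sqrt{1-h}}\le\sqrt{\frac2{m-1}}\le\frac1{2x}. \tag{8}
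$$

*Step 3: Comparison with a binomial.* Fix all observations except $S^\ell$. Then $\sqrt n\,Q=b+\sigma g(S^\ell)$, where $b$ does not depend on $S^\ell$ and $\mathbf 1_{E^-}\le g\le\mathbf 1_{E^+}$. Indeed, $S^\ell$ is counted at every $t$ in the block if it lies in $E^-$, and at no $t$ if it lies outside $E^+$. In the remaining case, the supremum falls between these two values.

Averaging over the observations after $S^\ell$ preserves this form. Hence the Doob martingale differences of $\sigma\sqrt n\,(Q-\mathbb EQ)$ lie in

$$
[-P(E^+),\,1-P(E^-)]\subseteq(1+h)\,[-q,\,1-q],\qquad q=\frac{P(E^+)}{1+h},
$$

where the inclusion uses (6).

Among mean-zero variables in an interval, the expectation of any convex function is maximised by the one supported on the endpoints. Replace the differences by independent two-point variables, one at a time from last to first. For every convex $\psi$, this gives

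$$
\mathbb E\psi(Q-\mathbb EQ)\le\mathbb E\psi\big((1+h)\xi\big),\qquad\xi=\frac{\sigma(Z-nq)}{\sqrt n},\quad Z\sim\mathrm{Bin}(n,q). \tag{9}
$$

*Step 4: One block.* Since $h\le1/(8x^2)$ and $n^{-1/2}\le1/(2x)$,

$$
\frac{x-1/(2x)}{1+h}\ge x-\frac1{2x}-hx\ge z+\frac1{\sqrt n}.
$$

Combining (8), (9) and (3) therefore gives

$$
\mathbb E(Q-x)_+\le(1+h)\,\mathbb E\big(\xi-z-n^{-1/2}\big)_+\le(1+h)\int_z^\infty\bar\Phi(2\kappa_qy)\,dy\le\frac{(1+h)\,e^{-2\kappa_q^2z^2}}{8\sqrt{2\pi}\,z^2}.
$$

The last step uses $\kappa_q\ge1$ and $\int_v^\infty\bar\Phi(y)\,dy\le e^{-v^2/2}/(\sqrt{2\pi}\,v^2)$ for $v>0$. By (7), $\kappa_q^2\ge1+i_r^2/(3m^2)$.

*Step 5: Summation.* Comparison with an integral shows that

$$
\sum_{i\ge0}e^{-2z^2i^2/(3m^2)}\le1+\frac mz\sqrt{\frac{3\pi}8}\le1+\frac{1.09\,m}z.
$$

Summing Step 4 over all blocks and both signs, we obtain

$$
\mathbb E(\Delta_j-x)_+\le\frac{(1+h)(z+1.09\,m)}{2\sqrt{2\pi}}\cdot\frac{e^{-2z^2}}{z^3}.
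$$

As $x\ge2$, we have $33\le m\le8.5x^2$ and $z\le x^2/2$. The first factor is thus at most $2.1x^2$. For the second, write $z=x(1-a)$ with $a=9/(8x^2)\le9/32$. Then

$$
\frac{e^{-2z^2}}{z^3}=e^{9/2}\cdot\frac{e^{-9a/4}}{(1-a)^3}\cdot\frac{e^{-2x^2}}{x^3}.
$$

The middle factor increases with $a$ and is below $1.5$ at $a=9/32$. Finally, $2.1\cdot1.5\cdot e^{9/2}<300$. ∎

*Proof of Theorem 4.1.* Lemma A.4 gives $\sqrt n\,\|\tilde F-F_M\|_\infty\le K(M)+\sum_iK(U_i)$. The version with $k+1$ and $2e$ then follows from Lemma A.3.

For the main bound, note that $F_M(t)$ and $\tilde F(t)$ both lie between $(1-k(1-t))_+$ and $t$. For $F_M$ this follows from the uniformity of the $U_i$ and a union bound. For $\tilde F$ it follows from (2) and the inequalities $1-\sum_i(1-w_i)\le\prod_iw_i\le w_1$ for $w_i\in[0,1]$. The error is therefore at most $(k-1)/k$, and we may assume $\lambda\le\sqrt n/2$.

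We may also assume $10^4e^{-2\lambda^2}<1$, which forces $\lambda>17/8$. We can then write $\lambda=x+1/(4x)$ with $2\le x\le\sqrt n/2$.

Integrating Theorem A.1 gives $\mathbb E(K(Y)-x)_+\le e^{-2x^2}/(2x)$. By Lemmas A.5 and A.6,

$$
\mathbb E(T-x)_+\le\left(2+\frac{300k}{k-1}\right)\frac{e^{-2x^2}}x\le602\,\frac{e^{-2x^2}}x.
$$

Moreover, $2\lambda^2=2x^2+1+1/(8x^2)\le2x^2+33/32$. Markov's inequality now yields

$$
\mathbb P(T>\lambda)\le4x\,\mathbb E(T-x)_+\le2408\,e^{33/32}e^{-2\lambda^2}\le10^4e^{-2\lambda^2}.
$$

By Lemma A.4, $\sqrt n\,\|\tilde F-F_M\|_\infty\le(k-1)T$, which finishes the proof. ∎

## B Proof of Theorem 4.2

We use the following form of the Hájek–Le Cam local asymptotic minimax theorem.

**Theorem B.1 ([25, Theorem 8.11]).** *Suppose that a parametric model is differentiable in quadratic mean at $\theta$, with nonsingular Fisher information $\Sigma^{-1}$. Let $L\ge0$ have convex sublevel sets that are symmetric about the origin. Then every sequence of estimators $\hat\theta_n$ satisfies*

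$$
\sup_{A\text{ finite}}\ \liminf_{n\to\infty}\ \max_{v\in A}\ \mathbb E_{\theta+v/\sqrt n}\,L\big(\sqrt n(\hat\theta_n-\theta)-v\big)\ge\int L\,d\mathcal N(0,\Sigma).
$$

The hard instances are ordinal sums of a cyclic-shift copula, both standard constructions. In these instances, $F_M$ magnifies an unknown discrete CDF by exactly $k-1$.

Let $J$ take the values $1,\dots,m$ with probabilities $\pi_j>0$, and put $\theta_j=\pi_1+\dots+\pi_j$ and $\theta_0=0$. Let $\zeta$ be uniform on $[0,1)$ and independent of $J$. Define

$$
\zeta_i=(\zeta+i/k)\bmod1,\qquad S_i=J-1+\zeta_i,\qquad i=1,\dots,k.
$$

Observing $S$ is equivalent to observing $(J,\zeta)$.

**Lemma B.2.** *The law of $S$ belongs to $\mathcal P_k$, and*

$$
F_M(t)=kt-(k-1)\theta_j\qquad\text{for }t\in[\theta_j-\pi_j/k,\ \theta_j].
$$

*Proof.* Each $F_i$ is continuous and piecewise linear, and $U_i=\theta_{J-1}+\pi_J\zeta_i$. The variable $\max_i\zeta_i$ is uniform on $[1-1/k,1)$. Given $J=j$, the score $M$ is therefore uniform on the stated interval. These intervals are disjoint and ordered, so $F_M$ has slope $k$ on each of them and $F_M(\theta_j)=\theta_j$. ∎

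*Proof of Theorem 4.2.* (a) Fix $m\ge2$ and put $t_j=j/m-1/(2km)$. For all $\pi$ in a neighbourhood of the uniform vector, $t_j$ lies in the $j$th interval of Lemma B.2. Given an estimator $G$, set

$$
\hat\theta_j=\frac{kt_j-G(t_j)}{k-1}.
$$

On that neighbourhood, $\max_{j<m}|\hat\theta_j-\theta_j|\le\|G-F_M\|_\infty/(k-1)$.

The model with parameter $(\theta_1,\dots,\theta_{m-1})$ is a multinomial model with an independent ancillary variable, so it is differentiable in quadratic mean. At the uniform vector, its inverse Fisher information has entries $\min(j,j')/m-jj'/m^2$. This is the covariance matrix of $(\mathbb B(j/m))_{j<m}$.

Choose estimators that come within $1/n$ of the infimum defining $\mathcal R_{n,k}(\lambda)$, and apply Theorem B.1 with $L(v)=\mathbf 1\{\|v\|_\infty>\lambda\}$. We obtain

$$
\liminf_{n\to\infty}\mathcal R_{n,k}(\lambda)\ge\mathbb P\Big(\max_{j<m}|\mathbb B(j/m)|>\lambda\Big).
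$$

Let $m\to\infty$ along the powers of two. By continuity of $\mathbb B$, the right side increases to $\mathbb P(\|\mathbb B\|_\infty>\lambda)$. This is at least $\mathbb P(\sup\mathbb B>\lambda)=e^{-2\lambda^2}$.

(b) Choose $\varepsilon$ with $\lambda/\sqrt n<\varepsilon<1/(4k-2)$. Take $m=2$ and consider the two laws with $\theta_1=\frac12\pm\varepsilon$. The upper bound on $\varepsilon$ ensures that $t=\frac12-\varepsilon$ lies in $[(1-1/k)\theta_1,\theta_1]$ for both. By Lemma B.2, their values of $F_M(t)$ differ by $2(k-1)\varepsilon$. Selecting the value nearer to $G(t)$ therefore identifies the law whenever $\|G-F_M\|_\infty\le(k-1)\lambda/\sqrt n$.

It follows that $\mathcal R_{n,k}(\lambda)$ is at least the Bayes error for testing the two laws under equal priors. This error cannot increase if $n$ is replaced by the even number $n'\in\{n,n+1\}$. The Bayes test is a majority vote on the observed values of $J$. With $Z\sim\mathrm{Bin}(n',\frac12-\varepsilon)$, its error is at least

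$$
\frac12\,\mathbb P\Big(Z\ge\frac{n'}2\Big)\ge\frac12\,\bar\Phi\left(\sqrt{n'\log\frac1{1-4\varepsilon^2}}\right),
$$

by Theorem A.2(i). Use $n'\le n+1$ and let $\varepsilon\downarrow\lambda/\sqrt n$. ∎

*Proof of Corollary 4.3.* Put $\varepsilon=\eta/(k-1)$. Theorem 4.1 gives $n^*\le\lceil\log(10^4/\delta)/(2\varepsilon^2)\rceil$.

Conversely, let $\eta<1/6$ and $\delta<1/4$. Then $\varepsilon<1/(4k-2)$, so Theorem 4.2(b) applies with $\lambda=\varepsilon\sqrt{n^*}$. Using $\log\frac1{1-v}\le\frac v{1-v}$ and $\varepsilon\le\eta$, we get

$$
n^*+1\ge\frac{\big(\bar\Phi^{-1}(2\delta)\big)^2}{\log\frac1{1-4\varepsilon^2}}\ge(1-4\eta^2)\,\frac{\big(\bar\Phi^{-1}(2\delta)\big)^2}{4\varepsilon^2}.
$$

The claim follows because $\big(\bar\Phi^{-1}(2\delta)\big)^2\sim2\log(1/\delta)$ as $\delta\to0$. ∎

## C Proofs of Propositions 4.4 and 4.5

*Proof of Proposition 4.4.* By Lemma A.4, it suffices to bound $\Psi=\sup_{u,I}|\nu(f_{I,u})|$. The function $f_{I,u}$ takes values in $[-1,0]$ if $I$ is empty, and in $[0,k-1]$ otherwise. Changing one observation therefore changes $\Psi$ by at most $(k-1)/\sqrt n$. The bounded differences inequality [26] gives

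$$
\mathbb P(\Psi>\mathbb E\Psi+y)\le e^{-2y^2/(k-1)^2},\qquad y\ge0.
$$

Theorem A.1 implies $\mathbb EK(U_i)^2\le1$, and hence $\mathbb EK(U_i)\le1$. A class of sets of VC dimension $d$ satisfies $\mathbb E\sup_A|\nu(A)|\le c_0\sqrt d$ for an absolute constant $c_0$ [27, Theorem 8.3.23]. The lower orthants of $\mathbb R^k$ have VC dimension $k$, so $\mathbb E\Psi\le k+c_0\sqrt k$. This proves the inequality.

The upper bound on the sample complexity follows because $(k+c_0\sqrt k)/(k-1)$ is bounded over $k\ge2$. The lower bound follows from Corollary 4.3 by restricting any estimator of $\Gamma$ to the diagonal. ∎

*Proof of Proposition 4.5.* We follow the construction of Tukey and Fraser [16, 17]. The detector depends only on ranks, so we may replace $S$ by $(U_1,\dots,U_k)$. For $A\subseteq[n]$ and $u\in(0,1)^k$, let

$$
g_A(u)=\min_i\big[\#\{\ell\in A:U_i^\ell>u_i\}+1-u_i\big],\qquad g=g_{[n]}.
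$$

Then $g_A\le g$ and $\lfloor g(u)\rfloor=n(1-\hat M(u))$.

Start with $A_0=\emptyset$ and $\Omega_0=(0,1)^k$. At step $r$, find the remaining observation that minimises $g_{A_{r-1}}$, and let $\tau_r$ be the minimum value. Add its index to $A_{r-1}$ to form $A_r$, and put

$$
\Omega_r=\Omega_{r-1}\cap\{g_{A_{r-1}}>\tau_r\}.
$$

The function $g_{A_{r-1}}$ depends only on observations already removed. Its law under $P$ has no atoms, because its fractional part is one of the numbers $1-u_i$. By induction, given the first $r$ removals, the remaining observations are independent with law $P(\cdot\mid\Omega_r)$. The ratios $P(\Omega_r)/P(\Omega_{r-1})$ are therefore independent $\mathrm{Beta}(n-r+1,1)$ variables. It follows that $1-P(\Omega_r)$ has the law of the $r$th smallest of $n$ independent uniform variables.

For each $i$, the $i$th bracket in $g_{A_{r-1}}$ is minimised over the remaining observations by the one with the largest $i$th coordinate. All observations above it in that coordinate have been removed, so there the bracket agrees with the corresponding bracket in $g$. Together with $g_{A_{r-1}}\le g$, this shows that observations are removed in increasing order of $g$, and that $\tau_r$ is the $r$th smallest observed value of $g$.

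Let $j=\lceil\alpha n\rceil$. A flagged point $u$ has $\hat M(u)$ strictly above the $j$th largest calibration score. Hence $g_{A_{j-1}}(u)\le g(u)<\tau_j$, and so $u\notin\Omega_j$. The Type I error is thus at most $1-P(\Omega_j)$. For $0<\varepsilon<1-\alpha$, Hoeffding's inequality [21] and $j-1<\alpha n$ give

$$
\mathbb P\big(1-P(\Omega_j)>\alpha+\varepsilon\big)=\mathbb P\big(\mathrm{Bin}(n,\alpha+\varepsilon)\le j-1\big)\le e^{-2n\varepsilon^2}.
$$

For $\varepsilon\ge1-\alpha$ the left side is zero. Taking $\varepsilon=\sqrt{\log(1/\delta)/(2n)}$ proves the claim. ∎
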